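# Strong consistency of absolute average and median treatment effect estimators under optimal full matching

Claude

*Autonomous unpublished manuscript*

**Abstract**: Stratified estimators of the absolute average and median treatment effects on a metric space are known to be strongly consistent when finitely many fixed strata remove all confounding. We prove strong consistency when the strata are the sets of an optimal full matching, recomputed at every sample size. For matching on the covariates or their ranks, no density and no smoothness are assumed. The median effect needs neither a moment condition nor strict overlap. For the average effect under strict overlap, a first moment suffices with the Mahalanobis distance. An $L\log L$ moment suffices with the rank-based Mahalanobis distance and a propensity score caliper, and also with an estimated linear propensity score. The logarithm cannot be removed: in a correctly specified logistic model, matching on the maximum likelihood score is strongly consistent if and only if the $L\log L$ moment is finite, whereas matching on the true score needs only a first moment.

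***Keywords***: Causal inference; Fréchet mean; Full matching; Metric space; Propensity score; Strong consistency.

## 1 Introduction

Outcomes such as shapes, networks and distributions cannot be subtracted, so their treatment effects have to be defined through a metric. Shin et al. (2024) introduced the absolute average treatment effect (AATE) and the absolute median treatment effect (AMTE), the distances between the Fréchet means and between the geometric medians of the two potential outcomes. Their main result, Theorem 3 of that paper, gives strong consistency of stratified estimators on proper spaces. It assumes that treatment is unconfounded given one of finitely many fixed strata, with two moments for AATE and one for AMTE. Kurisu et al. (2024) and Bhattacharjee et al. (2025) handled continuous confounders by doubly robust methods, which rely on models for nuisance functions. For Fréchet means themselves, Schötz (2022) and Jaffe (2024) showed that one moment fewer is enough, and Jaffe (2024) extended the theory to many spaces that are not proper.

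Finitely many fixed strata generally cannot remove confounding by a continuous covariate. In their observational simulations and data analysis, Shin et al. (2024) therefore formed strata by full matching (Rosenbaum, 1991; Hansen, 2004), using a rank-based Mahalanobis distance with a propensity score caliper. Their theorem does not cover this procedure. The matched sets are small and inexact, they depend on the treatments, and they change whenever a unit is added.

Consistency of matching is not automatic: Sävje (2022) showed that optimal matching without replacement is generally inconsistent. For nearest neighbor matching with replacement, Abadie and Imbens (2006, 2016) proved weak limit theorems under density and smoothness conditions; see Lin et al. (2023) and Viel (2026) for later developments. Closest in its assumptions is Sharpnack (2019), who obtained weak consistency of nearest neighbor weights for measurable regression functions under density, divergence and moment conditions. We know of no earlier strong law for optimal full matching.

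We prove such a law and deduce strong consistency of the estimators of AATE and AMTE, under weaker moment conditions than those of Shin et al. (2024). We also show that estimating the propensity score raises the moment requirement by exactly a logarithm. Both results appear to be new even for real outcomes. The use of cones and of approximation by continuous functions comes from Stone (1977); Devroye et al. (1994) used it for strong consistency of nearest neighbor regression with a growing number of neighbors. Our main additional tool is Lemma 3, which reveals treatments in decreasing order of outcome size. It gives an exponential bound that holds simultaneously over matchings, distances and sample sizes.

## 2 Background

### 2.1 Causal inference

#### 2.1.1 Potential outcomes and the assignment mechanism

Let $(M,d)$ be a separable metric space. Unit $i$ has covariates $x_i\in\mathbb R^k$, a treatment $z_i\in\{0,1\}$ and potential outcomes $r_{Ti},r_{Ci}\in M$. The observed outcome $r_i$ is $r_{Ti}$ if $z_i=1$ and $r_{Ci}$ otherwise. Superscripts on vectors denote coordinates, and $|\cdot|$ is the Euclidean norm. Two assumptions are in force throughout.

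**(A1)** The triples $(x_i,r_{Ti},r_{Ci})$, $i\ge0$, are independent and identically distributed. Given $(x_i)_{i\ge1}$, the sequence $(z_i)_{i\ge1}$ is independent of the potential outcomes.

**(A2)** There is a Borel function $e_*:\mathbb R^k\to(0,1/2]$ such that, almost surely for every $i\geq1$,
$$e_*(x_i)\le \mathrm{pr}(z_i=1\mid x_1,x_2,\ldots;\,z_1,\ldots,z_{i-1})\le 1-e_*(x_i).$$

We say that *strict overlap* holds if $e_*$ can be taken constant. For independent and identically distributed units with propensity score $e(x)=\mathrm{pr}(z_1=1\mid x_1=x)$, (A1) and (A2) are just unconfoundedness and $0<e(x_1)<1$ almost surely. They also allow dependent assignments, such as biased coin designs.

#### 2.1.2 Matching

A *cost array* on a finite set of units is a symmetric array $c_{ij}\ge0$ with zero diagonal, such that $c_{ij}=0$ implies $c_{il}=c_{jl}$ for all $l$. Units with $c_{ij}=0$ are *tied*.

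A *full matching* partitions $\{1,\ldots,N\}$ into sets that contain either one treated unit and at least one control, or one control and at least one treated unit. Its *edges* are the treated–control pairs that lie in a common set. It is *optimal* if it minimizes the total cost of its edges.

The costs, and the choice among optimal matchings, may be any measurable functions of $(x_i,z_i)_{i\le N}$ consistent with one of the following three types. Here $q\ge1$ and $\kappa\ge1$ are constants, and the stated bounds need only hold almost surely for all large $N$.

**Type I (covariates).** The cost is $c_{ij}=\psi_N(x_i-x_j)$, where $\psi_N$ is even and convex, and $\kappa^{-1}|w|^q\le\psi_N(w)\le\kappa|w|^q$ for all $w$.

This includes every fixed norm. It also includes the Mahalanobis distance and its square, whenever the estimated covariance matrix converges almost surely to a fixed positive definite matrix.

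**Type II (ranks with a caliper).** Let $u_i$ be the vector of coordinatewise midranks of $x_i$ among $x_1,\ldots,x_N$, divided by $N$. The cost is
$$c_{ij}=|A_N(u_i-u_j)|^q+\rho_N\big(|g_N(x_i)-g_N(x_j)|-t_N\big)_+ .$$
The $k\times k$ matrix $A_N$ has singular values in $[\kappa^{-1},\kappa]$, and $0\le\rho_N\le\kappa$, $t_N\ge0$. The function $g_N$ is affine with slope of norm at most $\kappa$, or is the logistic transform of such a function.

This is the rank-based Mahalanobis distance with a caliper imposed by a penalty, as in Rosenbaum (2010). The propensity model $g_N$ need not be correct.

**Type III (estimated propensity score).** The cost is $c_{ij}=|b_N^\top(x_i-x_j)|^q$, and the optimal matching is selected using only $(b_N^\top x_i,z_i)_{i\le N}$. For this type alone we also assume the following.

- The units, including their treatments, are independent and identically distributed, and $e(x)$ is a Borel function of $\beta^\top x$.
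- The coefficient $\beta^1$ is nonzero, and $x_0^1$ has a conditional Lebesgue density given the other coordinates of $x_0$.
- We have $b_N\to\beta$ almost surely, and $b_N\in N^{-K}\mathbb Z^k$ for a fixed $K>0$.

The rounding may thus be as fine as any power of $N$. Abadie and Imbens (2016) also work with a discretized estimator.

### 2.2 Geometric preliminaries

Fix $o\in M$ and $\alpha\in\{1,2\}$. If $y$ is a random element of $M$ with $E(d(o,y)^{\alpha-1})<\infty$, its $L_\alpha$ estimator set is the set of minimizers of
$$f_\alpha(p)=E\big(d(p,y)^\alpha-d(o,y)^\alpha\big).\tag{1}$$
The minimizers are Fréchet means for $\alpha=2$ and geometric medians for $\alpha=1$. They do not depend on $o$, and they are the minimizers of $E(d(p,y)^\alpha)$ when that expectation is finite. For $\alpha=1$ the moment condition is empty. The space $M$ is *proper* if its closed balls are compact.

## 3 Absolute average and median treatment effects

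### 3.1 Definitions

**Definition 1** (Shin et al., 2024). Suppose that $r_{T0}$ and $r_{C0}$ have unique $L_\alpha$ estimators $\mu_{\alpha T}$ and $\mu_{\alpha C}$. Then $d(\mu_{\alpha C},\mu_{\alpha T})$ is called AATE if $\alpha=2$ and AMTE if $\alpha=1$.

### 3.2 Estimators for AATE and AMTE

Take an optimal full matching of the first $N$ units. By (A2), one exists almost surely for all large $N$. For a treated unit $i$, let $V_i$ be the size of its matched set divided by the number of treated units in that set. Let $W_i$ be the average of $V_l$ over the treated units $l$ tied with $i$, including $i$ itself. Put $W_i=0$ for controls, and set
$$w_{TiN}=W_i/N .$$
These weights sum to one. Define $w_{CiN}$ by exchanging the two groups. With $\bar A^\alpha_{TN}$ and $\bar A^\alpha_{CN}$ the sets of minimizers of $\sum_iw_{TiN}d(p,r_i)^\alpha$ and $\sum_iw_{CiN}d(p,r_i)^\alpha$, the estimator is
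$$T_\alpha=\inf\{d(p,p'):p\in\bar A^\alpha_{CN},\ p'\in\bar A^\alpha_{TN}\}.$$

Without ties, this is exactly the estimator of Shin et al. (2024), with the matched sets as strata and stratum weights proportional to size.

Averaging over ties prevents an arbitrary choice among tied units from concentrating the weight. Suppose that $x_0$ takes finitely many values and the cost is of Type I or II. The optimal cost is then eventually zero, and $T_\alpha$ becomes their estimator with one stratum for each covariate value.

### 3.3 Strong consistency of the estimators

The estimators are controlled by a strong law for the matching weights.

**Theorem 1.** *Assume (A1) and (A2), let the cost be of Type I, II or III, and let $f:M\to\mathbb R$ be Borel. Then*
$$\sum_{i=1}^Nw_{TiN}f(r_i)\to E(f(r_{T0}))\quad\text{almost surely}\tag{2}$$
*in each of the following cases:*

*(a) $f$ is bounded;*

*(b) strict overlap holds, the cost is of Type I, and $E|f(r_{T0})|<\infty$;*

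*(c) strict overlap holds and $E(|f(r_{T0})|\log^+|f(r_{T0})|)<\infty$.*

*The same statements hold for $w_{CiN}$ and $r_{C0}$.*

The proof is in Section A.1 of the Supplementary Materials. Our main theorem is derived from it in Section A.2.

**Theorem 2.** *Assume (A1) and (A2), let the cost be of Type I, II or III, and let $M$ be proper. Put $D=d(o,r_{T0})+d(o,r_{C0})$.*

*(i) If $r_{T0}$ and $r_{C0}$ have unique geometric medians, then $T_1\to\mathrm{AMTE}$ almost surely.*

*(ii) If they have unique Fréchet means, then $T_2\to\mathrm{AATE}$ almost surely in each of the following cases:*

- *$D$ is bounded;*
- *strict overlap holds, the cost is of Type I, and $E(D)<\infty$;*
- *strict overlap holds and $E(D\log^+D)<\infty$.*

On a compact space, such as a sphere or Kendall's shape space, both estimators are therefore strongly consistent without strict overlap.

**Remark 1.** Properness can be relaxed by a theorem of Jaffe (2024, Corollaries 3.9 and 3.10). Let $M$ be separable and admit a weak convergence in the sense of that paper; Hadamard spaces and uniformly convex Banach spaces admit one. Suppose that $Q_N\to Q$ weakly and $\int d(o,\cdot)^{\alpha-1}dQ_N\to\int d(o,\cdot)^{\alpha-1}dQ<\infty$. Then the $L_\alpha$ estimator sets are nonempty, and the largest distance from a point of the set of $Q_N$ to the set of $Q$ tends to zero.

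Theorem 1, applied to a countable convergence-determining class and to $d(o,\cdot)^{\alpha-1}$, verifies these hypotheses almost surely for the weighted empirical laws. Hence Theorem 2 holds on all such spaces.

**Remark 2.** For finitely many fixed strata, Shin et al. (2024) also allow deterministic assignments and stratum labels that are not identically distributed. Assumptions (A1) and (A2) do not cover these designs. There, however, (2) is the ordinary strong law within each stratum and treatment group. Since the proof of Theorem 2 uses only (2), their moment condition drops by one in that setting too. This also follows from Jaffe (2024), and we do not count it as new.

### 3.4 Sharpness of the conditions

A first moment is needed for AATE even with a constant covariate and $M=\mathbb R$, by the converse of the strong law. The logarithm is needed as well.

**Theorem 3.** *Let the units be independent and identically distributed, with $x_i$ uniform on $[0,1]^2$ and $\operatorname{logit}e(x)=\beta^\top x$, where $\beta=(1,0)^\top$. Let $M=\mathbb R$, $r_{Ci}=0$ and $r_{Ti}=y_i$, where $y_i\ge0$ is integrable and independent of $(x_i,z_i)$. Let $b_N$ be the maximum likelihood estimator of $\beta$, rounded to $N^{-2}\mathbb Z^2$, and use the cost $|b_N^\top(x_i-x_j)|$.*

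*(i) If $E(y_0\log^+y_0)<\infty$, then $T_2\to\mathrm{AATE}$ almost surely.*

*(ii) If $E(y_0\log^+y_0)=\infty$, then $\limsup_NT_2=\infty$ almost surely.*

*(iii) If $b_N$ is replaced by $\beta$, then $T_2\to\mathrm{AATE}$ almost surely in both cases.*

The proof is in Section A.3. As the sample size doubles, the estimated score passes through many different orderings of the units. In one of them, a given treated unit receives a number of controls of order $\log N$.

Strict overlap cannot be dropped for unbounded outcomes, even if their tails are sub-Gaussian.

**Example 1.** Take independent and identically distributed units, $M=\mathbb R$, $k=1$ and $c_{ij}=(x_i-x_j)^2$. For $l\ge1$ put $h_l=l4^l$. Let $x_0$ equal $10l$ with probability $4^{-l}$, equal $10l+1$ with probability $4^{-l}\exp(-h_l^2)$, and equal $0$ with the remaining probability. Let $r_{C0}=0$, and let $r_{T0}$ be $h_l$ at $10l+1$ and zero elsewhere. Then $E(\exp(r_{T0}^2))<\infty$. Let $e=1/2$, except that $e(10l)=\epsilon_l\in(0,1/2]$.

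Choose increasing $N_l\ge2$ so that, whatever the $\epsilon$'s are, the following hold together for the first $N_l$ units with probability at least $1-1/l$:

- a fraction at least $4^{-l}/2$ of them lie at $10l$;
- some treated unit lies at $10l+1$;
- every support point up to $10l+1$ carries a control.

Set $\epsilon_l=1/(lN_l)$. With probability at least $1-2/l$, there is in addition no treated unit at $10l$.

Let $a_j$ be the least cost from unit $j$ to the opposite group. By Lemma 1 below, every edge satisfies $c_{ij}\le a_i+a_j$. On the event just described, a control $j$ at $10l$ has $a_j=1$. A treated unit $i$ to its left has $a_i=0$ and $c_{ij}\ge81$. A treated unit $i$ at $10l+1+s$ with $s>0$ has $a_i\le s^2$ and $c_{ij}=(s+1)^2$. So $j$ is matched only to treated units at $10l+1$, and $T_2\ge h_l4^{-l}/2=l/2$. Thus $T_2\to\infty$ in probability along $N_l$.

## 4 Conclusion

The estimators of AATE and AMTE remain strongly consistent when fixed strata are replaced by an optimal full matching on arbitrary Euclidean confounders. The median effect needs no moments. For the average effect under strict overlap, the sharp condition is a first moment for Type I costs and an $L\log L$ moment for Type III costs. We have not determined whether the logarithm is needed for Type II costs. The validity of bootstrap intervals after matching is a separate question, which these results do not address.

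# Supplementary materials

## A Proofs

### A.1 Proof of Theorem 1

By symmetry it is enough to consider the treated weights. We prepare five lemmas. Write $a_j=\min\{c_{jl}:z_l\ne z_j\}$. In a matched set with at least three units, the unit that is alone in its treatment group is the *center*, and the others are *leaves*. The first lemma is a standard property of minimum-cost edge covers.

**Lemma 1.** *In an optimal full matching, every edge satisfies $c_{ij}\le a_i+a_j$. If $j$ is a leaf with center $i$, then $c_{ij}=a_j$.*

*Proof.* Any set of treated–control pairs that covers all units contains a minimal cover. A minimal cover is a disjoint union of stars, and so is a full matching. As costs are nonnegative, an optimal full matching therefore has least cost among all covers.

Replacing the edge $ij$ by a cheapest pair at $i$ and a cheapest pair at $j$ leaves a cover, which gives the first claim. If $j$ is a leaf, the cheapest pair at $j$ alone suffices, which gives the second. ∎

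A *list system* on a finite set $U$ consists of a partition of $U$ into classes and, for each $i\in U$, $\gamma$ ordered lists that together contain all units outside the class of $i$. A cost array on a subset $U'\subset U$ is *compatible* with the system if

- two units of $U'$ are tied exactly when they belong to the same class, and
- $c_{jl}<c_{ji}$ whenever $i,j,l\in U'$ and $l$ precedes $j$ on a list of $i$.

**Lemma 2.** *There are a constant $\gamma$ and, for each $N$, polynomially many list systems on $\{1,\ldots,N\}$, depending measurably on $x_1,\ldots,x_N$ alone, such that almost surely, for all large $N$, the cost array is compatible with one of them.*

*Proof.* **Type I.** Partition the unit sphere into $\gamma$ Borel cells of diameter less than $\kappa^{-2/q}$. Call a cost array *conical* if its ties are exactly the pairs with equal covariates, and if $c_{jl}<c_{ji}$ whenever
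$$w=x_j-x_i,\qquad w'=x_l-x_i$$
satisfy $0<|w'|\le|w|$ and have directions in the same cell.

For each $i$ and each cell, list the units in that direction by increasing distance from $x_i$, ordering equal distances by index. Every conical array, on any subset, is compatible with this one system.

Type I costs are conical. Put $t=|w'|/|w|$ and $v=|w|(w/|w|-w'/|w'|)$, so that $w-w'=(1-t)w+tv$. We have
$$\psi_N(v)\le\kappa|v|^q<\kappa^{-1}|w|^q\le\psi_N(w).$$
Since $0<t\le1$, convexity gives $\psi_N(w-w')<\psi_N(w)$.

**Type II.** Ties are again the pairs with equal covariates. First fix the parameters of the cost and a unit $i$. For $j$ not tied with $i$, write $c_{ij}=P_j+Q_j$ for the rank term and the penalty term, and put $\tau_j=P_j/c_{ij}$. Group these units by three features:

- the direction of $A_N(u_j-u_i)$, in cells of diameter at most $1/2$;
- whether $g_N(x_j)\ge g_N(x_i)$;
- the quarter of $[0,1]$ that contains $\tau_j$.

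The number of groups depends only on $k$. List each group by increasing $c_{ij}$.

Two vectors with lengths $s\ge s'$ and directions within $1/2$ of each other are at distance at most $s-s'/2$. The same holds for two real numbers of the same sign. If $H$ is convex and nondecreasing on $[0,\infty)$ with $H(0)=0$, it is superadditive, so
$$H(s-s'/2)\le\tfrac12H(s)+\tfrac12H(s-s')\le H(s)-\tfrac12H(s').$$
Let $l$ precede $j$ on a list. Applying this bound to both terms of the cost gives
$$c_{jl}\le c_{ij}-\tfrac12c_{il}+\tfrac32\big\{(P_l-P_j)_++(Q_l-Q_j)_+\big\}.$$
Since $c_{il}\le c_{ij}$, we have $P_l-P_j\le(\tau_l-\tau_j)c_{il}$ and $Q_l-Q_j\le(\tau_j-\tau_l)c_{il}$. The expression in braces is thus at most $c_{il}/4$. Hence $c_{jl}\le c_{ij}-c_{il}/8<c_{ij}$, and a compatible system exists.

Compatibility depends only on the *pattern* $\{(i,j,l):c_{jl}<c_{ji}\}$, which determines the ties through the triples with $l=j$. The inequality $c_{jl}<c_{ji}$ is a condition on finitely many parameters and on $(u_i,x_i,u_j,x_j,u_l,x_l)$, definable in the real field with exponentiation. Every family of sets definable in this structure has finite Vapnik–Chervonenkis dimension (Wilkie, 1996; Laskowski, 1992).

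By Sauer's lemma, only polynomially many patterns arise on the $N^3$ triples as the parameters vary. For each, take the first compatible system in a fixed enumeration. This choice is measurable, because the occurrence of a given pattern is a definable, hence Borel, condition on $(u_i,x_i)_{i\le N}$.

**Type III.** Eventually $b_N$ belongs to $B_N=\{b\in N^{-K}\mathbb Z^k:|b-\beta|\le1\}$, which has polynomial size. For $b\in B_N$, let the classes consist of units with equal scores $b^\top x_j$. Give $i$ two lists, containing the units with larger and with smaller scores, each ordered away from $b^\top x_i$. ∎

Fix $\eta>0$, and call unit $j$ *good* if $e_*(x_j)\ge\eta$. Consider a set $U'$ of units, treatments $z$ that are not all zero, a cost array $c$, and numbers $\xi_i\ge0$. For a control $j$, let $\xi_j^*$ be the average of $\xi_i$ over the treated units tied with $j$, if there are any. Otherwise let $\xi_j^*=\max\{\xi_i:z_i=1,\ c_{ij}=a_j\}$. Define
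$$S(U',z,c)=\sum_{j\in U'\text{ a good control}}\xi_j^* .$$
Write $S_N$ for this quantity computed from the first $N$ units with their actual treatments and costs.

The weights admit a bound $W_i\le2+W_i'+W_i''$, with $W_i',W_i''\ge0$, such that
$$\sum_iW_i'\xi_i\le S_N\ \text{ for every }\xi\ge0,\qquad \sum_iW_i''\le\#\{j\le N:e_*(x_j)<\eta\}.\tag{A.1}$$
To see this, note that $V_i$ is at most $2$ plus the number of control leaves with center $i$. Let each control leaf spread a unit mass evenly over the treated units tied with its center. Let $W_i'$ be the mass that $i$ receives from good leaves, and $W_i''$ the mass from the other leaves. By Lemma 1, the average of $\xi$ under the mass of leaf $j$ is at most $\xi_j^*$. This proves (A.1).

**Lemma 3.** *Fix a list system on $U$, a set of good units, and numbers $0\le\xi_i\le\xi_{\max}$. Let each good unit be a "stopper" independently, with probability at least $\eta_0>0$. There is a function $R$ of the set of stoppers with the following properties.*

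*(i) $S(U',z,c)\le R$ whenever $U'\subset U$ contains all stoppers, $z=1$ on all stoppers, and $c$ is compatible with the system.*

*(ii) For every $t>0$,*
$$\mathrm{pr}\Big(R>\frac{2(\gamma+1)}{\eta_0}\sum_{i\in U}\xi_i+t\Big)\le\exp\Big(-\frac{\eta_0t}{2\xi_{\max}}\Big).$$

*Proof.* Let $\sigma$ specify a cyclic order on each class. Give each $i$ one extra list: the other members of its class, in cyclic order starting after $i$. Say that $i$ *reaches* a good unit $j$ if $j$ is on one of the $\gamma+1$ lists of $i$, and neither $j$ nor any earlier unit on that list is a stopper. Put
$$R_\sigma=\sum_{j\text{ good}}\max\{\xi_i:i\text{ reaches }j\},\qquad\max\emptyset=0.$$
Let $R$ be the average of $R_\sigma$ over all $\sigma$.

(i) Let $j\in U'$ be a good control, so that $j$ is not a stopper. Suppose first that no treated unit is tied with $j$, and let $i$ be treated with $c_{ij}=a_j$. Then $j$ is on a list of $i$. An earlier stopper $l$ would be a treated unit of $U'$ with $c_{jl}<a_j$, which is impossible. So $i$ reaches $j$.

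If some treated units are tied with $j$, then the first of them met by going backward from $j$ around the cycle reaches $j$. Under a uniform $\sigma$, this unit is uniform among the treated units tied with $j$. In both cases $j$ contributes at least $\xi_j^*$ to $R$.

(ii) We may assume $\xi_{\max}>0$. Fix $\sigma$, and arrange all lists in decreasing order of the value $\xi_i$ of their owner. Read them in this order, skipping units that are not good and leaving each list at its first stopper.

Let $\xi_{(m)}$ be the value of the owner of the $m$th list. Let $G_m$ be the number of non-stoppers read for the first time on that list. A unit that is reached is first read on a list whose owner has the largest value among those reaching it. Therefore
$$R_\sigma=\sum_m\xi_{(m)}G_m .$$

Given everything read so far, each new unit is a stopper with probability at least $\eta_0$. Given the first $m-1$ readings, $G_m$ is thus stochastically dominated by an exponential variable with mean $1/\eta_0$. For $0\le s\le\eta_0/2$, the conditional expectation of $\exp(sG_m)$ is at most $(1-s/\eta_0)^{-1}\le\exp(2s/\eta_0)$. With $\lambda=\eta_0/(2\xi_{\max})$, iterating gives
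$$E(\exp(\lambda R_\sigma))\le\exp\Big(\frac{2\lambda(\gamma+1)}{\eta_0}\sum_i\xi_i\Big).$$
By Jensen's inequality the same bound holds for $R$. Markov's inequality gives (ii). ∎

We now construct the stoppers. Let $\mathcal G$ be the $\sigma$-algebra generated by all covariates and potential outcomes. By (A1) and (A2),
$$p_i=\mathrm{pr}(z_i=1\mid\mathcal G,z_1,\ldots,z_{i-1})\ge e_*(x_i).$$
Take auxiliary independent uniform variables $\omega_i$ on $[0,1]$, and set $z_i'=z_iI\{\omega_i\le e_*(x_i)/p_i\}$. Then $z_i'\le z_i$. Given $\mathcal G$, the $z_i'$ are independent Bernoulli variables with means $e_*(x_i)$. In particular, the triples $(x_i,r_{Ti},z_i')$ are independent and identically distributed.

Put $C_\eta=2+8(\gamma+1)/\eta$.

**Lemma 4.** *Each of the following holds almost surely.*

*(i) $N^{-1}\sum_{i\le N}(W_i-N^{1/4})_+\to0$.*

*(ii) For each $N$, let $(\xi_i^b)_{i\le N}$ be polynomially many $\mathcal G$-measurable arrays in $[0,1]$, indexed by $b$. Then*
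$$\limsup_N\max_b\Big(\sum_{i\le N}w_{TiN}\xi_i^b-\frac{C_\eta}N\sum_{i\le N}\xi_i^b\Big)\le\mathrm{pr}(e_*(x_0)<\eta).$$

*(iii) Suppose that $e_*\equiv\eta$, and let $\xi_i=\xi(r_{Ti})$ for a Borel function $\xi\ge0$. If $E(\xi_0\log^+\xi_0)<\infty$, or if the cost is of Type I and $E(\xi_0)<\infty$, then*
$$\limsup_N\sum_{i\le N}w_{TiN}\xi_i\le C_\eta E(\xi_0).$$

*Proof.* Condition on $\mathcal G$, and let the stoppers be the good units with $z_j'=1$. Apply Lemma 3, with $\eta_0=\eta$, to each system from Lemma 2. Outside an event of conditional probability at most
$$\mathrm{poly}(N)\exp\{-\eta t/(2\xi_{\max})\},\tag{A.2}$$
compatibility of the cost with one of these systems implies $S_N\le2(\gamma+1)\eta^{-1}\sum_{i\le N}\xi_i+t$. We use this together with (A.1) and the Borel–Cantelli lemma.

(i) Take $t=N^{1/4}/2$, and let $\xi$ run over the indicators of single units. Eventually $2+W_i'\le N^{1/4}$ for all $i$, so $(W_i-N^{1/4})_+\le W_i''$. The upper limit in (i) is therefore at most $\mathrm{pr}(e_*(x_0)<\eta)$. Let $\eta\downarrow0$ along a sequence.

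(ii) Take $t=N^{1/2}$, sum (A.2) over $b$, and use $\sum_iW_i''\xi_i^b\le\sum_iW_i''$.

(iii) Now $W_i''=0$. If $E(\xi_0\log^+\xi_0)<\infty$, then $\sum_{i\ge2}\mathrm{pr}(\xi_i>\delta i/\log i)<\infty$ for every $\delta>0$. Hence $\max_{i\le N}\xi_i=o(N/\log N)$ almost surely. With $t=\epsilon N$, the bound (A.2) is then almost surely summable for every $\epsilon>0$, and the claim follows.

Suppose instead that the cost is of Type I and only $E(\xi_0)<\infty$. We treat all $N\in(n,2n]$ at once, where $n$ is a power of two. Fix $\epsilon>0$. For $J\subset U=\{1,\ldots,2n\}$, let $\mathcal E(J)$ be the event that
$$S(U',\tilde z,\tilde c)>\frac{4(\gamma+1)}\eta\sum_{i\le2n}\xi_i+\epsilon n$$
for some $U'$ with $J\subset U'\subset U$, some nonzero treatment vector $\tilde z\ge z'$ on $U'$, and some conical array $\tilde c$ on $U'$. Only finitely many comparisons among the entries of $\tilde c$ matter, so this event is measurable.

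The event depends only on $(x_i,\xi_i,z_i')_{i\le2n}$, and its definition is unchanged by relabeling the units. Its probability is therefore a function $\pi(|J|)$ of the size of $J$. This function is nonincreasing.

Now choose $J$ by independent fair coin tosses, and let the stoppers be the units of $J$ with $z_j'=1$. All conical arrays are compatible with one list system. Lemma 3 with $\eta_0=\eta/2$, together with $\mathrm{pr}(|J|\le n)\ge1/2$, gives
$$\pi(n)\le2E(\pi(|J|))\le2E\exp\Big(-\frac{\eta\epsilon n}{4\max_{i\le2n}\xi_i}\Big)\le4n\,E\exp\Big(-\frac{\eta\epsilon n}{4\xi_0}\Big),$$
where $\exp(-1/0)=0$. Summing over powers of two, we have $\sum_nn\exp(-n/s)\le2\int_0^\infty\exp(-t/s)\,dt=2s$. Thus the probabilities of $\mathcal E(\{1,\ldots,n\})$ have sum at most $32E(\xi_0)/(\eta\epsilon)$, and only finitely many of these events occur.

For large $n$ and $n<N\le2n$, take $U'=\{1,\ldots,N\}$ with its actual treatments and costs. By (A.1),
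$$\sum_{i\le N}W_i\xi_i\le2\sum_{i\le N}\xi_i+\frac{4(\gamma+1)}\eta\sum_{i\le2n}\xi_i+\epsilon n .$$
Divide by $N$, apply the ordinary strong law, and let $\epsilon\downarrow0$. ∎

For Type I, let $\phi$ be the identity on $\mathbb R^k$. For Type II, let $\phi^l(x)=\{F_l(x^l-)+F_l(x^l)\}/2$, where $F_l$ is the distribution function of $x_0^l$. In that case the Glivenko–Cantelli theorem gives
$$\max_{i\le N}|u_i-\phi(x_i)|\to0\quad\text{almost surely}.\tag{A.3}$$
Also $x_0^l=F_l^{-1}(\phi^l(x_0))$ almost surely, where $F_l^{-1}$ is the quantile function. For both types, $x_0$ is therefore almost surely a Borel function of $\phi(x_0)$.

Put $v_{iN}=\phi(x_i)$ for Types I and II, and $v_{iN}=b_N^\top x_i$ for Type III.

**Lemma 5.** *If $h$ is continuous with compact support and takes values in $[0,1]$, then almost surely*
$$\sum_{i\le N}w_{TiN}h(v_{iN})-\frac1N\sum_{i\le N}h(v_{iN})\to0 .$$

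*Proof.* We first show that, for each $\delta>0$,
$$\#\{j\le N:a_j\ge\delta\}=o(N)\quad\text{almost surely}.\tag{A.4}$$
Partition $\mathbb R^k$ into countably many Borel cells on which $x$, and for Type II also $\phi(x)$, varies by a sufficiently small amount. By the bounds on the costs and (A.3), for all large $N$ any two units in a common cell have cost below $\delta$.

Every cell of positive probability eventually contains a unit with $z_i'=1$, and hence a treated unit. By symmetry it eventually contains a control. Finitely many such cells have total probability arbitrarily close to one, so the strong law gives (A.4).

Write $h_i=h(v_{iN})$. Tied units have equal $h_i$, so $\sum_iW_ih_i=\sum_{i:z_i=1}V_ih_i$. A matched set with $m$ treated units contributes $m^{-1}\sum(h_i-h_j)$ to $\sum_{i:z_i=1}V_ih_i-\sum_ih_i$, where the sum runs over its edges with $i$ treated. Consequently,
$$\Big|\sum_iW_ih_i-\sum_ih_i\Big|\le\sum_{\text{edges }ij}|h_i-h_j| .$$

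Given $\epsilon>0$, uniform continuity and (A.3) provide $\delta>0$ such that, for all large $N$, $c_{ij}<2\delta$ implies $|h_i-h_j|\le\epsilon$. By Lemma 1, an edge of cost at least $2\delta$ has an endpoint $j$ with $a_j\ge\delta$ that lies on no other edge. There are at most $N$ edges, so by (A.4) the right side is at most $\epsilon N+o(N)$. ∎

*Proof of Theorem 1.* For (a) we may assume $0\le f\le1$. Let $m(x)=E(f(r_{T0})\mid x_0=x)$. Fix $\epsilon>0$, and choose $\eta$ with $\mathrm{pr}(e_*(x_0)<\eta)\le\epsilon$.

**Types I and II.** Put $\tilde W_i=\min(W_i,N^{1/4})$, so that $\sum_i\tilde W_i^2\le N^{5/4}$. Given all covariates and treatments, the weights are fixed and the $f(r_{Ti})$ are independent with means $m(x_i)$. Hoeffding's inequality gives
$$\mathrm{pr}\Big(\Big|\frac1N\sum_i\tilde W_i\{f(r_i)-m(x_i)\}\Big|>t\Big)\le2\exp(-2t^2N^{3/4}).\tag{A.5}$$
Together with Lemma 4(i), this shows that $\sum_iw_{TiN}\{f(r_i)-m(x_i)\}\to0$ almost surely.

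Since $m(x_0)$ is almost surely a Borel function of $\phi(x_0)$, there is an $h$ as in Lemma 5 with $E|m(x_0)-h(\phi(x_0))|\le\epsilon/C_\eta$. Lemma 4(ii) gives
$$\limsup_N\sum_iw_{TiN}|m(x_i)-h(v_{iN})|\le2\epsilon .$$
By Lemma 5, $\sum_iw_{TiN}h(v_{iN})\to E(h(\phi(x_0)))$, which is within $\epsilon$ of $E(f(r_{T0}))$. The error in (2) thus has upper limit at most $3\epsilon$.

**Type III.** Let $m_b(v)\in[0,1]$ be a version of $E(f(r_1)\mid z_1=1,\ b^\top x_1=v)$. For fixed $b\in B_N$, condition on $(b^\top x_i,z_i)_{i\le N}$. This fixes the weights computed from the score $b^\top x$, so (A.5) holds for those weights with $m_b(b^\top x_i)$ in place of $m(x_i)$. A union bound over $B_N$ and Lemma 4(i) give
$$\sum_iw_{TiN}\{f(r_i)-m_{b_N}(v_{iN})\}\to0\quad\text{almost surely}.\tag{A.6}$$

For bounded Borel $g$ and $b^1\ne0$, let $L_bg$ be the Lebesgue density of the measure $A\mapsto E(g(x_0)I\{b^\top x_0\in A\})$. Given the last $k-1$ coordinates of $x_0$, changing $b$ only translates and dilates an integrable function of one variable. These operations are continuous in $L^1(\mathbb R)$. By dominated convergence, $L_bg\to L_\beta g$ in $L^1(\mathbb R)$ as $b\to\beta$.

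Almost everywhere on $\{L_b1>0\}$ we have $L_be>0$ and $m_b=L_b(em)/L_be$. Hence $m_b\to m_\beta$ in measure under the law of $\beta^\top x_0$. Since $L_b1\to L_\beta1$ in $L^1$, every $h$ as in Lemma 5 satisfies
$$E|(m_b-h)(b^\top x_0)|\to E|(m_\beta-h)(\beta^\top x_0)|\qquad(b\to\beta).\tag{A.7}$$
Because $e$ is a function of $\beta^\top x$, we have $m_\beta=L_\beta m/L_\beta1$. Thus $E(m_\beta(\beta^\top x_0))=E(f(r_{T0}))$.

Choose $h$ so that the limit in (A.7) is at most $\epsilon/C_\eta$. By Hoeffding's inequality, the sample means of $|(m_b-h)(b^\top x_i)|$ and of $h(b^\top x_i)$ approach their expectations almost surely, uniformly over $b\in B_N$. Lemma 4(ii) and (A.7) then give
$$\limsup_N\sum_iw_{TiN}|(m_{b_N}-h)(v_{iN})|\le2\epsilon,$$
and Lemma 5 gives $\sum_iw_{TiN}h(v_{iN})\to E(h(\beta^\top x_0))$. With (A.6), the error in (2) again has upper limit at most $3\epsilon$. Letting $\epsilon\downarrow0$ along a sequence proves (a) for all three types.

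For (b) and (c), apply (a) to $fI\{|f|\le t\}$ and Lemma 4(iii) to $\xi=|f|I\{|f|>t\}$. The error in (2) has upper limit at most $(C_\eta+1)E(\xi(r_{T0}))$, which tends to zero as $t\to\infty$ through the integers. ∎

### A.2 Proof of Theorem 2

*Proof.* We use the compactness argument of Bhattacharya and Patrangenaru (2003), with the centered objective (1) as in Schötz (2022). Let $f_\alpha$ be (1) for $r_{T0}$, and put
$$\hat f_N(p)=\sum_iw_{TiN}\{d(p,r_i)^\alpha-d(o,r_i)^\alpha\}.$$
For $p,p'$ within distance $s$ of $o$,
$$|d(p,y)^\alpha-d(p',y)^\alpha|\le\alpha\,d(p,p')\{s+d(o,y)\}^{\alpha-1}.\tag{A.8}$$

In each case of the theorem, Theorem 1 gives (2), on one event of probability one, for all of the following functions:

- $d(p,\cdot)^\alpha-d(o,\cdot)^\alpha$, for $p$ in a countable dense set;
- $d(o,\cdot)^{\alpha-1}$;
- $I\{d(o,\cdot)\le s\}$, for integer $s$.

On this event, (A.8) shows that the $\hat f_N$ are uniformly Lipschitz on each ball. Hence $\hat f_N\to f_\alpha$ uniformly on compact sets.

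If $\alpha=2$, then
$$\hat f_N(p)\ge d(o,p)^2-2d(o,p)\sum_iw_{TiN}d(o,r_i).$$
If $\alpha=1$, choose an integer $s$ with $\mathrm{pr}(d(o,r_{T0})\le s)>3/4$. The difference $d(p,y)-d(o,y)$ is at least $d(o,p)-2s$ when $d(o,y)\le s$, and is always at least $-d(o,p)$. So eventually $\hat f_N(p)\ge d(o,p)/2-2s$ for all $p$.

Since $\hat f_N(o)=0$, in both cases the sets $\bar A^\alpha_{TN}$ are eventually nonempty and contained in one compact ball. By uniform convergence on that ball, every limit point of a sequence of minimizers minimizes $f_\alpha$, and so equals $\mu_{\alpha T}$. Therefore $\sup_{p\in\bar A^\alpha_{TN}}d(p,\mu_{\alpha T})\to0$.

The same holds for the controls. The triangle inequality now gives $T_\alpha\to d(\mu_{\alpha C},\mu_{\alpha T})$. ∎

### A.3 Proof of Theorem 3

*Proof.* Strict overlap holds, since $1/2\le e\le3/4$. The log-likelihood is concave and the information matrix $\mathcal I$ is nonsingular, so $b_N\to\beta$ almost surely. Part (i) is then Theorem 2 for Type III. Part (iii) is Theorem 2 for Type I with the single covariate $x_i^1$.

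We prove (ii) in four steps. Throughout, $n$ runs over large powers of two, and $\ell=\log n/(1000n)$.

**Step 1: the motion of the estimated score.** The covariates are bounded. A Taylor expansion of the likelihood equation, with the law of the iterated logarithm for the score and the Hessian at $\beta$, gives almost surely
$$b_N-\beta=\frac1N\sum_{l\le N}\mathcal I^{-1}x_l\{z_l-e(x_l)\}+O\Big(\frac{\log\log N}N\Big).$$
Let $\theta_N$ be the ratio of the second coordinate of $b_N$ to the first. Then $\theta_N=\bar\zeta_N+O(\log\log N/N)$, where $\bar\zeta_N$ is the mean of $N$ independent, identically distributed, bounded and centered variables $\zeta_l$ with positive variance.

Since $\bar\zeta_{2n}-\bar\zeta_n=(2n)^{-1}\sum_{l\le n}(\zeta_{n+l}-\zeta_l)$, the Berry–Esseen theorem gives
$$\mathrm{pr}(|\bar\zeta_{2n}-\bar\zeta_n|\le2n^{-11/20})=O(n^{-1/20}).$$
This is summable over powers of two. Almost surely, for all large $n$ and all $N\in[n,2n]$, we therefore have
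$$|\theta_N|\le n^{-9/20},\qquad|\theta_{N+1}-\theta_N|\le\ell/4,\qquad|\theta_{2n}-\theta_n|\ge n^{-11/20}.\tag{A.9}$$

**Step 2: a large outcome.** Fix $\Lambda>0$. Let $i=i_n$ be the first index in $(n/2,n]$ at which $y_i$ is largest. Let $\mathcal F_n$ be the event that
$$y_i>\Lambda n/\log n,\qquad z_i=1,\qquad x_i^1\in[1/4,3/4].$$
These events are independent, and
$$\mathrm{pr}(\mathcal F_n)\ge\tfrac18\min\{1,\tfrac n2\,\mathrm{pr}(y_0>\Lambda n/\log n)\}.$$
The condition $E(y_0\log^+y_0)=\infty$ implies $\sum_{N\ge3}\mathrm{pr}(y_0>\Lambda N/\log N)=\infty$. Cauchy condensation gives $\sum_n\mathrm{pr}(\mathcal F_n)=\infty$, so almost surely $\mathcal F_n$ occurs infinitely often.

**Step 3: favorable directions.** Condition on all the $y_l$ and on $(x_i,z_i)$, and suppose that $\mathcal F_n$ occurs. The other pairs $(x_l,z_l)$ remain independent with their original law. Define
$$\Theta=n^{-3/5}\mathbb Z\cap[-n^{-9/20},n^{-9/20}],\qquad v_\theta(x)=(1,\theta)(x-x_i),$$
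so that $|\Theta|=O(n^{3/20})$. For $\theta\in\Theta$, the strip $H_\theta=\{x\in[0,1]^2:|v_\theta(x)|\le5\ell\}$ has area $10\ell$. Its *core* $\{|v_\theta|\le\ell\}$ has area $2\ell$, and each of its two *guards* $\{3\ell\le\pm v_\theta\le4\ell\}$ has area $\ell$.

Call $\theta$ *favorable* if both of the following hold:

- among the first $2n$ units, $i$ is the only treated unit in $H_\theta$;
- among the first $n$ units, each guard contains a control and the core contains at least $n\ell/4$ controls.

We claim that, except with conditional probability $O(n^{-1/10}\log^2n)$, every run of $\lfloor n^{1/20}\rfloor$ consecutive points of $\Theta$ contains a favorable point.

Two different strips intersect in area at most $200\ell^2n^{3/5}$. The union $\mathcal O$ of these intersections therefore has area $O(n^{-11/10}\log^2n)=o(\ell)$. Except with probability $O(n^{-1/10}\log^2n)$, it contains none of the first $2n$ units other than $i$.

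The union of all strips has area $s=O(n^{-17/20}\log n)$. The binomial law with parameters $m$ and $s$ is within total variation distance $ms^2$ of the Poisson law with the same mean (Le Cam, 1960). Within this union we may thus replace the units with indices in $\{1,\ldots,n\}\setminus\{i\}$, and those with indices in $(n,2n]$, by two independent Poisson processes with the same mean measures. The error is $O(n^{-7/10}\log^2n)$.

For the Poisson processes, define favorability using only the points in $H_\theta\setminus\mathcal O$. These sets are disjoint, so the events are independent across $\theta$. The treated points and the control points are also independent.

The probability of no treated point is at least $\exp(-20n\ell)=n^{-1/50}$. The expected number of controls from the first process is at least $(1/2-o(1))n\ell$ in the core, and at least $(1/4-o(1))n\ell$ in each guard. Since $n\ell\to\infty$, each $\theta$ is favorable with probability at least $(1-o(1))n^{-1/50}$. The probability that some run has no favorable point is at most $|\Theta|\exp(-n^{3/100}/2)$ for large $n$. This proves the claim.

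The error bounds are uniform in the conditioning and summable over $n$. So, almost surely, the conclusion of the claim holds for all large $n$ for which $\mathcal F_n$ occurs.

**Step 4: a large matched set.** Take such an $n$, large enough for (A.9). The interval between $\theta_n$ and $\theta_{2n}$ contains $\lfloor n^{1/20}\rfloor$ consecutive points of $\Theta$, and hence a favorable $\theta$. By the bound on the increments, some $N\in[n,2n]$ has $|\theta_N-\theta|\le\ell/4$.

Put $v_l=v_{\theta_N}(x_l)$, so that $v_i=0$ and $|v_l-v_\theta(x_l)|\le\ell/4$. Up to a common positive factor, which does not affect the matching, the costs at this $N$ are $c_{jl}=|v_j-v_l|$.

Let $j\le n$ be a control in the core. Then $a_j\le|v_j|\le5\ell/4$. Let $l\le N$ be a treated unit other than $i$. Then $|v_l|>19\ell/4$, and the control in the guard on the same side gives $a_l\le|v_l|-11\ell/4$. Hence
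$$a_j+a_l\le|v_l|-6\ell/4<|v_l|-5\ell/4\le c_{jl}.$$
By Lemma 1, $jl$ is not an edge. All these controls therefore belong to a matched set whose only treated unit is $i$. No other treated unit is tied with $i$, so $W_i\ge n\ell/4$, and
$$T_2=\sum_{l\le N}w_{TlN}y_l\ge\frac{n\ell/4}{2n}\cdot\frac{\Lambda n}{\log n}=\frac{\Lambda}{8000}.$$
This happens for infinitely many $N$ almost surely. Letting $\Lambda\to\infty$ through the integers proves (ii). ∎
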